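# A Determinantal Law for Discretized Separated Continuous Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what discretization of time does to the solution of a separated continuous linear program with linear data. When the solution is given by a non-degenerate optimal base-sequence and the grid is fine enough, we solve the discretized problem exactly: each breakpoint either moves to a grid point or is smeared over one cell. On uniform grids, if the breakpoints and the horizon are rationally independent, the smeared breakpoints form in the limit a determinantal point process, and we find the limit law of the error. On Poisson grids the determinantal law needs no arithmetic condition. Every real symmetric projection kernel occurs. Without non-degeneracy, a solvable discretized problem still has an optimal solution whose number of breakpoints is bounded by the dimensions alone.

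## 1. Introduction

Continuous linear programming began with Bellman [3], and its separated form with Anderson's model of a job shop [2]. Pullan [10, 11] built a duality theory and convergent algorithms on discretizations of time. Weiss [17] worked without discretization on the problem with linear data:

$$
\begin{aligned}
\text{SCLP}\qquad \max\ &\int_0^T\big((\gamma+(T-t)c)'u(t)+d'x(t)\big)\,dt\\
\text{s.t. }&\int_0^tGu(\tau)\,d\tau+Fx(t)\le\alpha+at,\\
&Hu(t)\le b,\qquad x(t),u(t)\ge0.
\end{aligned}\tag{1}
$$

The matrices $G,H,F$ are $K\times J$, $I\times J$ and $K\times L$. His Structure Theorem describes optimal solutions by a sequence of adjacent bases $B_1,\dots,B_N$ of a finite Rates-LP. The breakpoints solve a linear system, and the Rates-LP objective decreases along the sequence.

The usual alternative is to choose a grid $\Gamma=\{0=g_0<\dots<g_n=T\}$ and require $u$ to be constant, and $x$ linear, on each cell. This gives a finite linear program LP($\Gamma$). Weiss raises three objections to it: it is large, it is approximate, and it hides the structure of the solution behind "spurious basic variables". The first two have been addressed by convergence theorems [10, 11], error bounds [5, 16] and experiments [13]. For bang-bang problems there are also error estimates for the control [15]. We know of no study of the third objection. *How many spurious variables are there, and where do they appear?*

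A spurious variable appears when a cell mixes two adjacent bases. We then call the breakpoint between them *smeared*. One might expect this to happen exactly where a state variable runs down to zero. That guess gives the right number of smeared breakpoints, but in general the wrong set. The set changes with the grid, and its statistics are determinantal, like those of the edges of a random spanning tree.

Assuming a non-degenerate optimal base-sequence (Assumption 1), we:

- Show that the primal and dual breakpoint equations define orthogonal complements, when weighted by the drops of the Rates-LP objective.
- Solve LP($\Gamma$) exactly on every sufficiently fine grid, through a problem in $N-1$ variables.
- Prove that the smeared set has a determinantal limit law, whose kernel is the associated projection. This holds for Poisson grids, and for uniform grids under rational independence.
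- Give an exact formula for the error on fine uniform grids and, under rational independence, its limit law.
- Show that every real symmetric projection kernel arises, up to renumbering.

Two results need no non-degeneracy. If LP($\Gamma$) is solvable, it has an optimal solution with at most $2\binom{I+J+K+L}{K+I}$ breakpoints. If the data are rational and SCLP has an optimal solution with finitely many breakpoints, then $n^2$ times the error on the uniform grid is eventually periodic in $n$.

Several tools come from elsewhere. Complementary subspaces joined by monotone staircases are the setting of Minty [8] and Rockafellar [12]. Tilings like the one in Section 6 occur for quasicrystals [9] and in geometric proofs of the matrix-tree theorem [1, 7]. For determinantal measures and spanning trees see [4, 6]. The bound on breakpoints is a discrete counterpart of [17, Corollary 4], as used in [14]. The periodicity proof uses a standard argument for parametric polyhedra [18].

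Section 2 gives an example. Section 3 proves the orthogonality and states the main results. Sections 4 and 5 solve the discretized problem, Section 6 derives the limit laws, and Section 7 realizes a given projection. Section 8 drops non-degeneracy, with one proof deferred to the Appendix. Section 9 discusses computation.

## 2. A simple example

A buffer receives fluid at rate 1. We admit more at rate $u_1$ and serve at rate $u_2$. For $\gamma>0$ consider

$$
\begin{aligned}
\max\ &\int_0^T\big((\gamma-(T-t))u_1+2(T-t)u_2\big)\,dt\\
\text{s.t. }&x(t)=\alpha+t+\int_0^t(u_1-u_2)\,d\tau\ge0,\qquad 0\le u_1\le1,\quad 0\le u_2\le3.
\end{aligned}
$$

The optimal controls are $(0,3)$, then $(1,3)$, then $(1,2)$, with breakpoints given by

$$t_1+t_2=\alpha,\qquad 2t_2-t_1=T+\gamma,$$

provided $0<t_1<t_2<T$. The first equation is primal: the buffer empties at $t_2$. The second is dual: the reduced profit of admission, $\gamma-(T-t)+2(T-\max(t,t_2))$, vanishes at $t_1$.

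For $T=6$, $\alpha=13/2$ and six equal cells, the discretized solutions are:

| $\gamma$ | $(t_1,t_2)$ | $u_1$ by cell | $u_2$ by cell |
|---|---|---|---|
| 1 | (2, 9/2) | 0, 0, 1, 1, 1, 1 | 3, 3, 3, 3, **5/2**, 2 |
| 2 | (5/3, 29/6) | 0, **1/2**, 1, 1, 1, 1 | 3, 3, 3, 3, 3, 2 |

In the first row the emptying time is smeared. In the second, the LP smears the admission time so that the buffer empties exactly at a grid point.

The Rates-LP objective $-u_1+2u_2$ takes the values $6,5,3$, so its drops are 1 and 2. The two equations define lines with directions $(1,-1)$ and $(2,1)$, which are orthogonal for these weights. We shall see that, for almost all such $\alpha,\gamma$, the first breakpoint is smeared for two thirds of all $n$, and the second for one third.

## 3. Theory

### 3.1. Duality and base-sequences

We add slacks, so that $u$ has $J+I$ components and $x$ has $K+L$, and we pad the data with zeros where needed. Unlike [17], we write the dual in primal time. With $U(t)=\int_0^tu$ and $P(t)=\int_t^Tp$, the constraints are

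$$
\begin{aligned}
GU(t)+[I\ \ F]x(t)&=\alpha+at, & [H\ \ I]u(t)&=b, & x,u&\ge0,\\
G'P(t)+[-I\ \ H']q(t)&=\gamma+(T-t)c, & [F'\ \ {-I}]p(t)&=d, & p,q&\ge0.
\end{aligned}\tag{2}
$$

The dual problem SCLP\* minimizes $\int_0^T((\alpha+at)'p+b'q)\,dt$. The duality gap of a feasible pair is $\int_0^T(x'p+u'q)\,dt$. The primal objective equals

$$\gamma'U(T)+\int_0^TW(t)\,dt,\qquad W=c'U+d'x.\tag{3}$$

Put $\dot x=dx/dt$ and $\dot q=-dq/dt$. The primal rates $y=(u,\dot x)$ and the dual rates $z=(\dot q,p)$ satisfy

$$Gu+[I\ \ F]\dot x=a,\quad [H\ \ I]u=b;\qquad G'p+[-I\ \ H']\dot q=c,\quad [F'\ \ {-I}]p=d.\tag{4}$$

Their Rates-LP objectives are $v(y)=c'u+d'\dot x$ and $w(z)=a'p+b'\dot q$. For all solutions of (4),

$$\langle y,z\rangle:=u'\dot q+\dot x'p=w(z)-v(y).\tag{5}$$

A *basis* $B_m$ is a set of $K+I$ primal rate variables with independent columns. It determines complementary basic solutions $y^m,z^m$ of (4), with a common objective value $V_m$. Two bases are *adjacent* if they differ by one exchange.

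**Assumption 1 (Optimal base-sequence).** There are bases $B_1,\dots,B_N$, with $N\ge2$ and consecutive bases adjacent, and times $0=t_0<\dots<t_N=T$. There is a solution of (2), with continuous $x,q$, whose rates on $(t_{m-1},t_m)$ are $y^m,z^m$. Moreover:

(i) All basic primal and dual rates are non-zero.

(ii) Each $x_k$ vanishes on the intervals $[t_{m-1},t_m]$ with $\dot x_k\notin B_m$, and is positive elsewhere in $(0,T]$. Each $q_j$ vanishes on those with $u_j\in B_m$, and is positive elsewhere in $[0,T)$.

These solutions are complementary, hence optimal. The assumption holds under the hypotheses of the Structure Theorem [17, Theorem 3], when $N\ge2$. There (i) is non-degeneracy, and (ii) follows from equation (14) of [17] and the positivity of the strict local minima. **Assumption 1 is in force through Section 6.** We write $x^0=x(0)$, $q^N=q(T)$ and $\theta=(t_1,\dots,t_{N-1})$.

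If $\dot x_k$ leaves the basis at $t_m$, then $\dot x_k^m<0<p_k^{m+1}$. If $u_j$ leaves, then $u_j^m>0>\dot q_j^{m+1}$. The product of this pair is the only non-zero term of $\langle y^m,z^{m+1}\rangle$. So (5) recovers [17, Corollary 4]:

$$\Delta_m:=V_m-V_{m+1}>0.$$

Let $\Delta=\operatorname{diag}(\Delta_m)$ and $M=\sum_m\Delta_m=V_1-V_N$. We give $\mathbb R^{N-1}$ the inner product $\delta'\Delta\eta$, with norm $\|\cdot\|$.

### 3.2. Orthogonality of the breakpoint equations

We now let the primal and the dual switch at different times, $r$ and $s$. Set $r_0=s_0=0$ and $r_N=s_N=T$. Let $(u^r,x^r)$ start from $x^0$ and use $y^m$ on $(r_{m-1},r_m)$. Let $(p^s,q^s)$ end at $q^N$ and use $z^m$ on $(s_{m-1},s_m)$.

Write $\nabla y^m=y^m-y^{m+1}$, and likewise for the other rates. On the $m$th interval,

$$x^r(t)=x^0+\dot x^mt+\sum_{l<m}\nabla\dot x^l\,r_l,\qquad q^s(t)=q^N+\dot q^m(T-t)-\sum_{l\ge m}\nabla\dot q^l\,(T-s_l).\tag{6}$$

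The breakpoint equations of [17] fall into two groups:

$$x_k^0+\sum_{l\le m}\nabla\dot x_k^l\,r_l=0\qquad\text{if $\dot x_k$ leaves at $t_m$,}\tag{7}$$

$$q_j^N-\sum_{l\ge m}\nabla\dot q_j^l\,(T-s_l)=0\qquad\text{if $u_j$ leaves at $t_m$.}\tag{8}$$

Let $\nu$ be the number of equations (7), and $R$ their coefficient matrix. Denote the solution sets of (7) and (8) by $\theta+\mathcal L$ and $\theta+\mathcal L^*$. Both systems are in echelon form, with non-zero pivots by (i). Hence $\dim\mathcal L=N-1-\nu$ and $\dim\mathcal L^*=\nu$.

**Proposition 1.** *There is $0<\varepsilon<\frac16\min_m(t_m-t_{m-1})$ with the following property. If $r\in\theta+\mathcal L$ and $s\in\theta+\mathcal L^*$ are within $\varepsilon$ of $\theta$ in each coordinate, then $(u^r,x^r)$ and $(p^s,q^s)$ are feasible. Each satisfies Assumption 1(ii) for its own partition.*

*Proof.* The equalities in (2) follow from (4), and the controls are non-negative. By (7) and induction on $m$, $x_k^r$ vanishes on every interval with $\dot x_k\notin B_m$. At the other points among $r_1,\dots,r_N$ it stays positive for small $\varepsilon$. On an interval with $\dot x_k\in B_m$ it has non-negative end values and non-zero slope, so it is positive inside. The dual argument runs backwards in time. ∎

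**Proposition 2 (Orthogonality).** *The spaces $\mathcal L$ and $\mathcal L^*$ are orthogonal complements.*

*Proof.* Take $\delta\in\mathcal L$ and $\eta\in\mathcal L^*$. By (6), the corresponding variations of the states on interval $m$ are

$$X_m=\sum_{l<m}\delta_l\nabla\dot x^l,\qquad Q_m=\sum_{l\ge m}\eta_l\nabla\dot q^l.$$

Proposition 1 gives $X_m'p^m=Q_m'u^m=0$ for all $m$. Subtracting consecutive equations and using complementarity, we get

$$X_m'\nabla p^m=\delta_m(\dot x^m)'p^{m+1},\qquad Q_{m+1}'\nabla u^m=\eta_m(u^m)'\dot q^{m+1}.$$

Multiply the first by $\eta_m$ and the second by $\delta_m$, and sum over $m$:

$$\sum_{l<m}\delta_l\eta_m\langle\nabla y^l,\nabla z^m\rangle=\sum_m\delta_m\eta_m\langle y^m,z^{m+1}\rangle.$$

By (5), $\langle y^l,z^m\rangle=V_m-V_l$. So every term on the left is zero, and the right side is $-\delta'\Delta\eta$. The dimensions add up to $N-1$. ∎

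The orthogonal projection onto $\mathcal L^*$ is therefore

$$\Pi=\Delta^{-1}R'(R\Delta^{-1}R')^{-1}R.$$

It depends on the bases and the rates, but not on the boundary values.

### 3.3. Main results

Let $Z$ and $Z(\Gamma)$ be the optimal values of SCLP and LP($\Gamma$). Write $Z_n$ when $\Gamma$ is uniform with $n$ cells. The *interpolant* of a feasible solution replaces $(U,x)$ by its linear interpolation between grid points. It is feasible for LP($\Gamma$).

Extend $\Gamma$ periodically to the line. Let $\psi_m$ be the piecewise linear interpolation of $\frac12(t-\theta_m)^2$ on $\Gamma$, and define

$$\text{Rounding-LP}\qquad\min\ \sum_m\Delta_m\psi_m(r_m)\quad\text{s.t. } r\in\theta+\mathcal L.\tag{9}$$

The *smeared set* of $r$ is $S=\{m:r_m\notin\Gamma\}$.

**Theorem 1 (Rounding Theorem).** *Under Assumption 1 there is $h_0>0$ such that, for every grid of mesh $h\le h_0$:*

*(i) The optimal solutions of LP($\Gamma$) are exactly the interpolants of $(u^r,x^r)$ with $r$ optimal for (9). The value of (9) is $Z-Z(\Gamma)$.*

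*(ii) Every optimal $r$ satisfies $\|r-\theta\|\le\frac h2\sqrt M$.*

*(iii) An extreme optimal solution has at most $\nu$ smeared breakpoints.*

**Theorem 2 (Determinantal law).** *Under Assumption 1, consider any of the following limits.*

*(a) The numbers $t_1,\dots,t_{N-1},T$ are linearly independent over $\mathbb Q$. The grid is uniform, $n$ is drawn uniformly from $\{1,\dots,\bar n\}$, and $\bar n\to\infty$.*

*(b) The interior grid points form a Poisson process whose rate tends to infinity.*

*(c) The grids are arbitrary fixed grids with mesh tending to zero. The vectors $\alpha,\gamma$ are random, in such a way that Assumption 1 holds with the same bases and $\theta$ has a density.*

*With probability tending to one, LP($\Gamma$) has a unique optimal solution and $|S|=\nu$. For every set $A$ of breakpoints,*

$$\mathbb P(A\subseteq S)\longrightarrow\det\Pi_{AA}.\tag{10}$$

Equivalently, a given set $S$ of size $\nu$ has limiting probability

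$$\det\Pi_{SS}=\frac{(\det R_S)^2}{\det(R\Delta^{-1}R')\prod_{m\in S}\Delta_m},\tag{11}$$

where $R_S$ consists of the columns in $S$. In Section 2, $R=-(1,1)$ and $\Delta=\operatorname{diag}(1,2)$, which gives $2/3$ and $1/3$.

Conditions (a) and (c) are easy to check in one common case. Suppose that the state in each equation (7), (8) is positive from its boundary value until that breakpoint. Then every equation contains its own free boundary value, so $\theta$ is an affine function of full rank of these values. Condition (a) holds for almost all of them, and (c) holds when they have a density. We do not know whether (a) holds for almost all data in general.

**Theorem 3 (Error).** *Under Assumption 1, for all $n\ge T/h_0$,*

$$Z-Z_n=\frac{T^2}{n^2}\,\Phi\Big(\frac{n\theta}T\Big),\qquad \Phi(\vartheta)=\min_{\delta\in\mathcal L}\frac12\sum_m\Delta_m\Big(\delta_m^2+\{\vartheta_m+\delta_m\}\big(1-\{\vartheta_m+\delta_m\}\big)\Big),$$

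*where braces denote fractional parts. The function $\Phi$ is continuous, even and periodic, with range $[0,M/8]$.*

*In case (a), $n^2(Z-Z_n)/T^2$ converges in distribution to*

$$\frac12\|(I-\Pi)\xi\|^2+\frac12\sum_{m\in S}\Delta_m\Big(\frac14-\xi_m^2\Big).\tag{12}$$

*Here $S$ has the law (11), and $\xi$ is uniform on $[-\frac12,\frac12]^{N-1}$ and independent of $S$. The mean converges to $\frac1{24}\sum_m\Delta_m(1+\Pi_{mm})$.*

**Corollary 1.** *Let $Z_n^*$ be the value of SCLP\* discretized on the uniform grid. In case (a),*

$$\lim_{\bar n\to\infty}\frac1{\bar n}\sum_{n\le\bar n}n^2(Z_n^*-Z_n)=\frac{T^2(V_1-V_N)}8.$$

*Proof.* After reversing time and changing signs, SCLP\* has the form (1). It has the same drops, and $\mathcal L,\mathcal L^*$ change places. By Theorem 3 its mean scaled error is $\frac1{24}\sum_m\Delta_m(2-\Pi_{mm})$. The two means add up to $M/8$. ∎

**Theorem 4 (Every projection occurs).** *For every real $K\times J$ matrix $G$ there is an SCLP with $J+K$ breakpoints that satisfies Assumption 1 and the independence condition in (a), and for which $\Delta^{1/2}\Pi\Delta^{-1/2}$ is the Euclidean projection onto the row space of $[G\ \ I]$.*

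Every real subspace is such a row space after renumbering the coordinates. For example, take the row space of the signed incidence matrix of a connected graph. The breakpoints then correspond to the edges, and the limit law of $S$ is the uniform spanning tree.

## 4. The discrete dual and rounding pairs

Cell $i$ is $[g_{i-1},g_i]$, with length $h_i$ and midpoint $\mu_i$. Put $\mu_0=0$ and $\mu_{n+1}=T$. For $0\le i\le n$, *dual cell* $i$ is $[\mu_i,\mu_{i+1}]$, with length $\bar h_i$.

The variables of LP($\Gamma$) are the controls $u[i]$ on the cells and the states $x[i]=x(g_i)$. Its objective is

$$\sum_{i=1}^nh_i(\gamma+(T-\mu_i)c)'u[i]+\sum_{i=0}^n\bar h_i\,d'x[i].$$

Its LP dual, LP\*($\Gamma$), has a constant control $p[i]$ on each dual cell and states $q[i]=q(\mu_i)$. The dual state constraint in (2) is imposed at $\mu_1,\dots,\mu_n$. The objective is

$$\alpha'P(0)+\sum_{i=1}^nh_i\big(a'P(\mu_i)+b'q[i]\big).\tag{13}$$

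Exchanging the order of summation gives the duality gap

$$\sum_{i=1}^nh_i\,u[i]'q[i]+\sum_{i=0}^n\bar h_i\,x[i]'p[i].\tag{14}$$

Now consider a grid on the whole line, meaning a locally finite set unbounded in both directions. Its *staircase* is the monotone curve formed by the *treads* $[g_{i-1},g_i]\times\{\mu_i\}$ and the *risers* $\{g_i\}\times[\mu_i,\mu_{i+1}]$. For later use we allow any $\theta\in\mathbb R^{N-1}$ in (9), and a separate grid $\Gamma_m$ for each coordinate.

**Definition 1.** A *rounding pair* for $\theta$ consists of $r\in\theta+\mathcal L$ and $s\in\theta+\mathcal L^*$ such that each $(r_m,s_m)$ lies on the staircase of $\Gamma_m$. We write $\xi=r-s$.

**Proposition 3.** *Problem (9) has an optimal solution. A vector $r$ is optimal if and only if it belongs to a rounding pair $(r,s)$. For every rounding pair,*

$$r-\theta=(I-\Pi)\xi,\qquad s-\theta=-\Pi\xi.\tag{15}$$

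*If all cells have length at most $h$, both vectors in (15) have norm at most $\frac h2\sqrt M$.*

*Proof.* The objective is finite and convex. It is at least $\frac12\|r-\theta\|^2$, so the minimum is attained. The slope of $\psi_m$ on cell $i$ is $\mu_i-\theta_m$. Hence the subgradients at $r$ are the vectors $\Delta(s-\theta)$ with each $(r_m,s_m)$ on its staircase. Optimality means that one of them annihilates $\mathcal L$. By Proposition 2, this says $s-\theta\in\mathcal L^*$.

Projecting $\xi=(r-\theta)-(s-\theta)$ gives (15). The norm bound follows from $|\xi_m|\le h/2$. ∎

## 5. Verification of the Rounding Theorem

Take $\varepsilon$ from Proposition 1, and set $h_0=\varepsilon\sqrt{\min_m\Delta_m/M}\le\varepsilon$. Let $h\le h_0$. By Proposition 3, every rounding pair is within $\varepsilon/2$ of $\theta$ in each coordinate. So Proposition 1 applies to it, and each interval $(s_{m-1},s_m)$ contains at least two cell midpoints.

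**Proposition 4.** *If $(r,s)$ is a rounding pair, the interpolant of $(u^r,x^r)$ is optimal for LP($\Gamma$). An optimal solution of LP\*($\Gamma$) is obtained by taking $q[i]=q^s(\mu_i)$ and averaging $p^s$ over the dual cells.*

*Proof.* Both solutions are feasible. We show that (14) vanishes.

Suppose $x_k^r(g_i)>0$. Let $B_l,\dots,B_m$ be the maximal run of bases containing $\dot x_k$ with $g_i\in[r_{l-1},r_m]$. If $l>1$, then $x_k^r(r_{l-1})=0$, so $r_{l-1}<g_i$. The staircase then gives $s_{l-1}\le\mu_i$, which also holds when $l=1$. In the same way $s_m\ge\mu_{i+1}$. Thus dual cell $i$ lies in $[s_{l-1},s_m]$, where $p_k^s=0$. Hence $p_k[i]=0$.

Suppose $q_j^s(\mu_i)>0$. Take the corresponding maximal run of bases that omit $u_j$. On the staircase, $s_{l-1}<\mu_i$ implies $r_{l-1}\le g_{i-1}$, and $s_m>\mu_i$ implies $r_m\ge g_i$. So cell $i$ lies in $[r_{l-1},r_m]$, and $u_j[i]=0$. ∎

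**Proposition 5.** *Every optimal solution of LP($\Gamma$) arises in this way.*

*Proof.* Fix the vector $s$ of one rounding pair. Let $(u,x)$ be any optimal solution, with rates $y[i]$ on cell $i$. It is complementary to the dual solution of Proposition 4.

If $\dot x_k\notin B_m$, then $p_k^s>0$ on $(s_{m-1},s_m)$. Its average is therefore positive on each dual cell that overlaps this interval. For such $k$,

$$x_k[i-1]=0\ \text{ if }\mu_i\in(s_{m-1},s_m],\qquad x_k[i]=0\ \text{ if }\mu_i\in[s_{m-1},s_m).\tag{16}$$

Suppose $\mu_i\in(s_{m-1},s_m)$. Then $q_j[i]>0$ for all $u_j\notin B_m$. Together with (16), this shows that $y[i]$ is supported on $B_m$. So $y[i]=y^m$.

Suppose $\mu_i=s_m$. The same facts show that $y[i]$ is supported on $B_m\cup B_{m+1}$. The primal solutions of (4) with this support form a line, so

$$y[i]=\lambda y^m+(1-\lambda)y^{m+1}.$$

If the leaving variable is a control, its non-negativity gives $\lambda\ge0$. If it is $\dot x_k$, then $x_k[i]=0$ by (16). So $\lambda\dot x_k^m\le0$, and again $\lambda\ge0$. The entering variable gives $\lambda\le1$ in the same way.

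Put $r_m=g_{i-1}+\lambda h_i$ when $s_m=\mu_i$, and put $r_m=g_i$ when $\mu_i<s_m<\mu_{i+1}$. Then $(r_m,s_m)$ lies on the staircase, and each $y[i]$ is the cell average of the rates of $(u^r,x^r)$.

By (16), $x[0]$ is supported on the states of $B_1$, as is $x^0$. These columns of $[I\ \ F]$ are independent, so $x[0]=x^0$. Hence $(u,x)$ is the interpolant of $(u^r,x^r)$.

Finally, let $\dot x_k$ leave at $t_m$. Then $x_k^r$ is constant on $[r_m,r_{m+1}]$, and by (16) it vanishes at a grid point of that interval. This is equation (7). So $(r,s)$ is a rounding pair. ∎

*Proof of Theorem 1.* Propositions 3–5 identify the optimal solutions and prove (ii). To compute the value, apply (3) to $(u^r,x^r)$. The vector $U(T)$ is affine in $r$, and

$$W(t)=W(0)+V_1t-\sum_m\Delta_m(t-r_m)^+.$$

So the objective is quadratic in $r$ with Hessian $-\Delta$. On $\theta+\mathcal L$ it has a local maximum at $\theta$, and therefore equals $Z-\frac12\|r-\theta\|^2$ there.

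If $r_m$ lies in cell $i$, interpolation raises the integral of $(t-r_m)^+$ by $\frac12(r_m-g_{i-1})(g_i-r_m)$. Since

$$\psi_m(r_m)=\tfrac12(r_m-\theta_m)^2+\tfrac12(r_m-g_{i-1})(g_i-r_m),\tag{17}$$

the total loss is the objective of (9).

If $|S|>\nu$, some non-zero $\delta\in\mathcal L$ is supported on $S$. For small $\rho$, both $(r\pm\rho\delta,s)$ are rounding pairs. Their interpolants are distinct and average to the given solution, which is therefore not extreme. ∎

## 6. Verification of the limit laws

Fix grids $\Gamma_m$ on the line, and let $\theta$ vary. A *box of type $S$* is a product of treads, for $m\in S$, and risers, for $m\notin S$. Its free coordinates are $\zeta_m=r_m$ for $m\in S$ and $\zeta_m=s_m$ otherwise.

In these coordinates the boxes of one type tile $\mathbb R^{N-1}$. So almost every $\zeta$ determines a point $(r,s)$ of type $S$, and we put $\xi_S(\zeta)=r-s$. This point is a rounding pair for exactly one $\theta$, namely

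$$\theta=\Pi r+(I-\Pi)s=\zeta+(\Pi-1_S)\,\xi_S(\zeta).\tag{18}$$

Here $1_S$ is the diagonal indicator matrix of $S$.

On each box the map (18) is affine. Its matrix takes the columns in $S$ from $\Pi$, and the others from $I-\Pi$. Call its determinant $D_S$.

**Proposition 6.** *We have $D_S\ge0$, and $D_S=0$ unless $|S|=\nu$. For every $A$, $\sum_{S\supseteq A}D_S=\det\Pi_{AA}$.*

*Proof.* By multilinearity, the sum is the determinant of the matrix with the columns of $\Pi$ in $A$ and unit columns elsewhere. This is $\det\Pi_{AA}$. The ranks of $\Pi$ and $I-\Pi$ force $D_S=0$ unless $|S|=\nu$. When $|S|=\nu$, the sum formula gives $D_S=\det\Pi_{SS}$, which is non-negative by (11). ∎

Call $\theta$ *regular* if none of its rounding pairs lies on the relative boundary of a box, or in a box with $D_S=0$. The other points form a countable union of null sets.

**Proposition 7.** *A regular $\theta$ has exactly one rounding pair. Denote its smeared set and its difference $r-s$ by $S(\theta)$ and $\xi(\theta)$. For every measurable $f\ge0$,*

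$$\int_{S(\theta)=S}f(\theta,\xi(\theta))\,d\theta=D_S\int f\big(\zeta+(\Pi-1_S)\xi_S(\zeta),\ \xi_S(\zeta)\big)\,d\zeta.\tag{19}$$

*Proof.* A pair $(r,s)$ exists by Proposition 3. If $(\tilde r,\tilde s)$ is another, Proposition 2 gives

$$\sum_m\Delta_m(r_m-\tilde r_m)(s_m-\tilde s_m)=0.$$

The staircases are monotone, so every term is non-negative, and hence zero. Each $(r_m,s_m)$ is interior to a tread or a riser. A point of the staircase that shares a coordinate with it must lie on the same tread or riser. Thus both pairs lie in one box, on which (18) is injective. The type of this box is the smeared set. Changing variables on each box gives (19). ∎

**Proposition 8.** *Let the $\Gamma_m$ be independent random grids, each with a translation invariant law. Then any fixed $\theta$ is almost surely regular, and for every Borel set $C$,*

$$\mathbb P\big(S(\theta)=S,\ \xi(\theta)\in C\big)=D_S\,\mathbb P\big(\xi_S(0)\in C\big).\tag{20}$$

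*Proof.* The joint law is invariant under separate translations of the grids. So the probability that $\theta$ is regular does not depend on $\theta$, and by Fubini's theorem it is one. Likewise, the laws of $(S(\theta),\xi(\theta))$ and $\xi_S(\zeta)$ do not depend on $\theta$ and $\zeta$.

In (19) take $f(\theta,\xi)=1_Q(\theta)1_C(\xi)$, with $Q$ a unit cube, and take expectations. The left side becomes that of (20). On the right, replace $\xi_S(\zeta)$ by $\xi_S(0)$ and integrate first in $\zeta$. Every translate of $Q$ has volume one, which gives (20). ∎

*Proof of Theorem 2.* By Theorem 1 and Proposition 6, it suffices to show that the rounding pair is unique with probability tending to one, and has type $S$ with probability tending to $D_S$.

(a) Rescale so that the grid is $\mathbb Z$ and the breakpoints are $n\theta/T$. By Weyl's theorem, rational independence makes these vectors equidistributed modulo $\mathbb Z^{N-1}$. On this torus the non-regular points form a closed null set, since there are finitely many boxes up to translation. Off that set $(S,\xi)$ is continuous.

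So $(S,\xi)$ converges in law to its value at a uniform point of the torus. This is the case of Proposition 8 in which each $\Gamma_m$ is $\mathbb Z$ with an independent uniform shift.

(b) The intervals $(t_m-3\varepsilon,t_m+3\varepsilon)$ are disjoint. We can therefore choose independent Poisson processes $\Gamma_m$ on the line, each agreeing with $\Gamma$ on the $m$th interval. With probability tending to one, $\Gamma$ has mesh at most $h_0$. Every rounding pair for $\Gamma$ then uses only cells inside these intervals, so it is also a rounding pair for the $\Gamma_m$. Proposition 8 applies.

(c) Let $Q$ be a rectangle, and take $f=1_Q(\theta)$ in (19). Since $\xi_S=O(h)$ uniformly, the part of $Q$ with $S(\theta)=S$ has volume $D_S\operatorname{vol}Q+O(h)$. Now approximate the density of $\theta$ in $L^1$ by step functions. Almost surely $\theta$ is regular, and $\mathbb P(h\le h_0)\to1$ because $h_0>0$. ∎

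*Proof of Theorem 3.* The formula for $Z-Z_n$ is Theorem 1(i) and (17), rescaled. Evenness and periodicity are visible in the formula. Continuity holds because the minimum may be taken over $\|\delta\|\le\frac12\sqrt M$.

The choice $\delta=0$ gives $\Phi\le M/8$ and $\Phi(0)=0$. If every $\vartheta_m=\frac12$, then $(\vartheta,\vartheta)$ is a rounding pair, and $\Phi(\vartheta)=M/8$.

By (15) and (17), $\Phi$ equals the expression (12) at the rounding pair. For uniformly shifted lattices, $\xi_S(0)$ is uniform on the cube, whatever $S$ is. So (20) gives the stated joint law. Since $\mathbb E\xi_m^2=\frac1{12}$, the mean of (12) is

$$\frac1{24}\sum_m\Delta_m(1-\Pi_{mm})+\frac1{12}\sum_m\Delta_m\Pi_{mm}.$$

The scaled errors are bounded, so their means converge to this value. ∎

## 7. Realizing a given projection

*Proof of Theorem 4.* Take $T=1$, the given $G$, $F=-I$ and $H=I$. For positive $\kappa_1,\dots,\kappa_{J+K}$, put

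$$b_j=c_j=\kappa_j,\qquad a_k=d_k=-\kappa_{J+k}.$$

Choose $\kappa$ outside finitely many hyperplanes, so that all basic rates of all bases are non-zero. For small $\rho>0$, choose times

$$0<t_1<\dots<t_J<\rho,\qquad 1-\rho<t_{J+1}<\dots<t_{J+K}<1$$

that together with 1 are rationally independent. Define

$$f_k(t)=\kappa_{J+k}(t_{J+k}-t)+\sum_jG_{kj}\kappa_j(t_j-t)^+,$$

$$e_j(t)=\kappa_j(t_j-t)+\sum_kG_{kj}\kappa_{J+k}(t-t_{J+k})^+.$$

Each sum is $O(\rho)$, and it is non-zero only where the first term is bounded away from zero. So for small $\rho$, $f_k$ has the sign of $t_{J+k}-t$, and $e_j$ has the sign of $t_j-t$.

Set $\alpha=f(0)$ and $\gamma=e(1)$. Let $u_j=\kappa_j1_{t<t_j}$ and $p_k=\kappa_{J+k}1_{t>t_{J+k}}$, with slacks $\kappa_j-u_j$ and $\kappa_{J+k}-p_k$. Differentiation shows that

$$f=\alpha+at-GU,\qquad e=\gamma+(1-t)c-G'P.$$

So $x=(f^+,f^-)$ and $q=(e^-,e^+)$ satisfy (2).

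At $t_j$ the control $u_j$ is exchanged for its slack. At $t_{J+k}$ the variable $\dot x_k$ is exchanged for $\dot x_{K+k}$. Each set so obtained has a block triangular matrix and is a basis. Assumption 1 follows from the signs of $f$ and $e$.

The drops are $\Delta_m=\kappa_m^2$. Equations (7) read

$$\sum_jG_{kj}\kappa_jr_j+\kappa_{J+k}r_{J+k}=\alpha_k.$$

Hence $R\Delta^{-1/2}=-[G\ \ I]$, and the formula for $\Pi$ gives the claim. ∎

## 8. Discretization without non-degeneracy

We now drop Assumption 1. Let $\beta\le\binom{I+J+K+L}{K+I}$ be the number of distinct objective values of primal basic solutions of (4).

**Theorem 5.** *For any data and any grid, if LP($\Gamma$) has an optimal solution, it has one whose rates change at most $2\beta$ times. The same holds for LP\*($\Gamma$) on $[\mu_1,\mu_n]$.*

*Proof.* Take optimal solutions of both problems. Let $y[i]$ be the primal rates on cell $i$. For $1\le i<n$, let

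$$z[i]=\big((q[i]-q[i+1])/\bar h_i,\ p[i]\big).$$

These vectors satisfy (4). Denote their objective values by $v_i$ and $w_i$. By (5) and complementary slackness,

$$w_i-v_i=-u[i]'q[i+1]/\bar h_i-x[i-1]'p[i]/h_i\le0.$$

Let $\mathcal K$ be the support of $x[i]$, and $\mathcal J$ the support of $q[i+1]$. Consider Rates-LP($\mathcal K,\mathcal J$) of [17]: maximize $v(y)$ subject to (4), $u\ge0$, $u_j=0$ for $j\in\mathcal J$, and $\dot x_k\ge0$ for $k\notin\mathcal K$.

The vector $y[i+1]$ is feasible for this problem, and every feasible $y$ has $\langle y,z[i]\rangle\ge0$. So the optimal value $\omega_i$, which is the value of a basic solution, satisfies

$$v_{i+1}\le\omega_i\le w_i\le v_i.$$

The $\beta$ basic values cut the line into $\beta+1$ open intervals. Each of these contains at most one $v_i$ and at most one $w_i$. Both sequences are monotone, so each consists of at most $2\beta+1$ constant runs.

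Interpolate $(U,x)$ linearly across each run of the $v_i$. This preserves feasibility, $U(T)$ and $W$, and hence the objective (3). Interpolating $(P,q)$ across each run of the $w_i$ likewise preserves feasibility and (13). ∎

**Theorem 6.** *Suppose that all data, including $T$, are rational. Suppose also that SCLP has an optimal solution with finitely many breakpoints, with piecewise constant $u$ and continuous piecewise linear $x$. Then $n^2(Z-Z_n)$ is eventually periodic in $n$.*

The proof is in the Appendix.

## 9. Implementation

Under Assumption 1, Theorem 1 can be used in both directions. Given the optimal base-sequence, problem (9) solves LP($\Gamma$) on any grid of mesh at most $h_0$. On a uniform grid each $r_m$ is confined to at most $\sqrt{M/\Delta_m}+2$ cells. The number of variables and constraints needed is therefore independent of $n$.

Conversely, take any optimal solution of LP($\Gamma$) on such a grid. The rate vectors that persist over two or more consecutive cells are exactly $y^1,\dots,y^N$. Their supports give the bases, and equations (7), (8) then give the exact breakpoints.

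The threshold $h_0$ depends on the instance. It can be very small near a collision, where an interval length or a local minimum of a state approaches zero. Theorems 1–3 make no claim for coarser grids or at the collision itself. Theorem 5 still applies there.

## Appendix: Completion of proofs

*Proof of Theorem 6.* Interpolating the optimal solution changes $W$ by $O(1/n)$, in a bounded number of cells. So every discretization is solvable, and $n^2(Z-Z_n)$ is bounded.

Multiply time and $U,x,P,q$ by $n/T$. The cells now have length one, and $\alpha,\gamma$ become $n\alpha/T$ and $n\gamma/T$. The optimal value becomes $n^2Z_n/T^2$.

By Theorem 5 there are optimal primal and dual solutions, and integers $1=i_1<\dots<i_\ell=n$ with $\ell\le4\beta+2$, such that

$$Y_i=\big(U(g_i),\ x[i],\ P(\mu_i),\ q[i]\big)$$

is affine in $i$ on each block $[i_l,i_{l+1}]$. Take as unknowns the $i_l$, the $Y_{i_l}$, $x[0]$ and $P(0)$. Feasibility is a rational linear system in these unknowns: impose the state constraints at the nodes, and multiply the control constraints by the block lengths. By (3), the objective is a quadratic polynomial in the unknowns.

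Define the *pattern* of the pair to consist of:

- the number $\ell$, and the list of blocks of length one;
- the zero components of $x[0]$ and of the states at the nodes;
- the zero components of the block increments of $U$ and $P$, and of $u[1]$, $p[0]$ and $p[n]$.

There are finitely many patterns. The equalities recorded in a pattern, together with feasibility and $i_{l+1}-i_l\ge1$, define a rational polyhedron.

Every point of this polyhedron with integer $i_l$ gives a complementary pair. This is immediate at the two ends and on the blocks of length one. A longer block has an interior index, at which a state is positive if it is positive at either node. So if the increment of $U_j$ or $P_k$ is not recorded as zero, the pattern makes $q_j$ or $x_k$ vanish at both nodes. Complementarity then holds for any length of that block.

If $n=i_\ell$ is unbounded on one of these polyhedra, the polyhedron has an integer recession direction that increases $n$. Scale these directions so that they all increase $n$ by the same integer $n_1$. The remaining polyhedra account for only finitely many $n$.

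Each residue class modulo $n_1$ therefore contains some $n$ whose optimal pair lies in a polyhedron of the first kind. Moving along the recession direction gives optimal pairs for $n+kn_1$, $k\ge0$, with all unknowns affine in $k$. So $n^2(Z-Z_n)$ is eventually a polynomial on each residue class. Being bounded, it is eventually constant on that class. ∎
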